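\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage{cleveref}

\DeclareMathOperator{\twr}{twr}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bits}{\{0,1\}}

\begin{document}
\title{Tower-Type Gaps Between Abstract and Realizable Order Types in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tower-Type Gaps Between Abstract and Realizable Order Types}
\institute{}
\maketitle

\begin{abstract}
SAT encodings of geometric problems replace point sets by abstract order types. We ask how much this relaxation can lose. Let $R_d(m)$ be the least $n$ such that every $d$-dimensional abstract order type on $n$ elements has $m$ elements that are realizable by points in $\R^d$. We prove that, for large fixed $d$, this function grows as a tower of exponentials whose height is linear in $d$: at least $d/2-\log_2 d-O(1)$, while Ramsey's theorem gives at most $d+1$. Already in dimension 11, there are abstract order types on $n$ elements whose realizable subsets all have size $O(\log^3 n)$. For each fixed $c$, the tower bound persists when all unrealizable configurations of at most $d+c$ elements are forbidden. It also holds with realizability replaced by any minor-closed property that fails for some uniform oriented matroid.
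\end{abstract}

\section{Introduction}

A SAT solver cannot reason about coordinates, so SAT-based work in discrete geometry reasons about orientations instead. One introduces a variable for the orientation of each simplex and adds clauses saying that every small set of elements looks like a point set. The satisfying assignments are the \emph{abstract order types}, and those that come from actual points are \emph{realizable}. This relaxation has been effective both in the plane~\cite{hs} and in higher dimensions~\cite{scheucher}.

Krapivin, Przybocki, and Heule~\cite{kph} recently showed how to steer such a search toward realizable assignments, and they used their method to find 23 points with no empty convex hexagon and no convex heptagon. They point out a tension. Realizable order types are a vanishing fraction of the abstract ones, and yet for the variants of the happy ending problem that they survey, the abstract and geometric answers coincide. It is natural to ask whether some general principle keeps the two answers close.

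For problems defined by forbidden subconfigurations, this is a question about one function. Let $R_d(m)$ be the least $n$ such that every $d$-dimensional abstract order type on at least $n$ elements has a realizable subset of size $m$. If such a problem has no solution with $m$ points, then it has no abstract solution with $R_d(m)$ elements. No smaller bound works for all problems, since one can forbid every realizable order type of size $m$.

We show that in high dimensions the gap is enormous. Let $\twr_1(x)=x$ and $\twr_{h+1}(x)=2^{\twr_h(x)}$. Logarithms are to base 2.

\begin{theorem}\label{thm:tower}
There is an absolute constant $C$ such that, for all integers $d,h\ge1$ with $h\le d/2-\log d-C$ and all sufficiently large $m$,
\[
  \twr_h(m)<R_d(m)\le\twr_{d+1}(O_d(m)).
\]
\end{theorem}

The upper bound is a standard consequence of Ramsey's theorem, which finds the vertices of a cyclic polytope. Our contribution is the lower bound. It says that accepting \emph{any} realizable configuration in place of a cyclic polytope removes at most about half of the tower. A gap that is exponential in a power of $m$ appears in a moderate dimension.

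\begin{theorem}\label{thm:eleven}
For every $n\ge4$, there is an 11-dimensional abstract order type on $2^n$ elements in which every set of more than $(n^3+5n+6)/6$ elements contains an unrealizable set of 16 elements. Moreover, $R_d(m)>2^{m^{1/3}}$ for every $d\ge11$ and all sufficiently large $m$.
\end{theorem}

One could try to tighten the relaxation by adding clauses against small unrealizable configurations, an option that is set aside in~\cite{kph} because of its cost. In high dimensions, such clauses do not remove the gap.

\begin{theorem}\label{thm:local}
For every fixed $c$, the lower bound of \Cref{thm:tower} holds, with $C$ depending on $c$, even among abstract order types in which every set of at most $d+c$ elements is realizable.
\end{theorem}

In fact, we prove that any fixed uniform oriented matroid can be forced to appear as a minor of every $m$-element subset (\Cref{thm:minor}).

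Tower-type lower bounds usually come from the stepping-up method of Erd\H{o}s and Hajnal~\cite{ehr}, which turns a structure on $n$ positions into a structure on the $2^n$ binary words of length $n$. Two obstacles arise in our setting:
\begin{enumerate}
  \item Orientations cannot be assigned freely, since the result has to satisfy the axioms of an abstract order type.
  \item It is not enough to destroy homogeneous subsets. Every large realizable subset has to be destroyed, however irregular it is.
\end{enumerate}
For the first, we transport orientations along the pivots of a matrix, which preserves the axioms automatically. For the second, we spend two dimensions on each exponential. The extra dimension lets us record, for each stage, whether a given subset shrank by more than a constant factor at that stage. Each such stage leaves a marker element in a minor of the subset. A large subset must collect many markers, and we arrange that any large set of markers is unrealizable.

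The paper is organized as follows. \Cref{sec-background} recalls Ramsey theorems for order types and gives the upper bound. \Cref{sec-chirotopes} fixes terminology, and \Cref{sec-construction} describes the pivot construction. We prove \Cref{thm:eleven} in \Cref{sec-eleven} and \Cref{thm:tower,thm:local} in \Cref{sec-tower}. \Cref{sec-related} discusses related work, and \Cref{sec-conclusion} lists what remains open.

\section{Ramsey Theorems for Order Types}\label{sec-background}

The \emph{order type} of a set of points in general position in $\R^d$ assigns to each ordered $(d+1)$-tuple of distinct points its orientation, $+1$ or $-1$. A \emph{$d$-dimensional abstract order type} is an alternating assignment of signs to the ordered $(d+1)$-tuples of distinct elements of a finite set, such that its restriction to any set of at most $d+3$ elements is the order type of a point set. For $d=2$, these are the objects used in~\cite{kph}, apart from the choice of a left-to-right labeling.

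The simplest realizable subsets are the homogeneous ones. Order the elements linearly and color each $(d+1)$-element subset by the sign of its increasing tuple. By the theorem of Erd\H{o}s and Rado~\cite{er}, among any $\twr_{d+1}(O_d(m))$ elements there are $m$ on which the color is constant. Such a set is realized by points on the moment curve $t\mapsto(t,t^2,\dots,t^d)$ or on its mirror image. This proves the upper bound in \Cref{thm:tower}.

The cost of finding homogeneous subsets is well understood. In the plane it is exponential: this is the happy ending theorem~\cite{es}, which extends to abstract order types~\cite{hmpt}. For sequences of points in $\R^d$ it is $\twr_d(\Theta_d(m))$. The upper bound is due to Suk~\cite{suk}, and the lower bound combines work of Eli\'a\v{s}, Matou\v{s}ek, Rold\'an-Pensado, and Safernov\'a~\cite{emrs} with work of B\'ar\'any, Matou\v{s}ek, and P\'or~\cite{bmp}. These examples give no lower bound for $R_d(m)$, because they are themselves realizable.

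\section{Chirotopes and Minors}\label{sec-chirotopes}

It is convenient to work with vectors instead of points. Let $E$ be a finite set with $|E|\ge r\ge1$, and let $\chi$ be an alternating map from the ordered $r$-tuples of distinct elements of $E$ to $\{+1,-1\}$. We call $\chi$ \emph{realizable} if there are vectors $v_x\in\R^r$ with
\[
  \chi(x_1,\dots,x_r)=\sgn\det(v_{x_1},\dots,v_{x_r})
\]
for all such tuples. We call $\chi$ \emph{$c$-consistent} if its restriction to every set of at most $r+c$ elements is realizable. A \emph{chirotope of rank $r$} is a 2-consistent map.

We use the following standard facts from~\cite{om}. Chirotopes in our sense are exactly the chirotopes of uniform oriented matroids. (The three-term Grassmann--Pl\"ucker conditions involve $r+2$ elements each, and rank-$r$ oriented matroids on at most $r+2$ elements are realizable.) The $d$-dimensional abstract order types are the acyclic chirotopes of rank $d+1$, with a point $p$ corresponding to the vector $(1,p)$. \emph{Reorienting} an element means negating all values that involve it, and every chirotope can be made acyclic by reorienting some elements. Reorientation does not affect which subsets are realizable by vectors. Hence, for our lower bounds, it suffices to construct chirotopes of rank $d+1$.

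For $Y\subseteq E$ with $|Y|\ge r$, we write $\chi|Y$ for the restriction to $Y$. For $X\subseteq E$ with $|X|<r$, the \emph{contraction} $\chi/X$ is the chirotope of rank $r-|X|$ on $E\setminus X$ obtained by fixing the first arguments of $\chi$ to be the elements of $X$, in some order. Two chirotopes are \emph{equivalent via} a bijection $\nu$ between their ground sets if they agree under $\nu$ after reorienting some elements and possibly negating all values. A \emph{minor} of $\chi$ is a chirotope equivalent to some $(\chi/X)|Y$. A minor of a minor is a minor. Minors of realizable chirotopes are realizable, since contraction corresponds to taking the quotient by the span of the vectors of $X$.

\section{Description of the Pivot Construction}\label{sec-construction}

Throughout this section, $c\ge2$ is fixed. A reader who is not interested in \Cref{thm:local} can take $c=2$ and ignore the word ``$c$-consistent''.

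\subsection{Transporting Orientations}

Let $F$ be a finite linearly ordered set. The \emph{leading coordinate} of a nonzero vector in $\R^F$ is the first element of $F$ at which it is nonzero. Suppose that we are given a vector $a_x\in\R^F$ for each $x\in E$. For $X\subseteq E$, let $\piv(X)\subseteq F$ be the set of leading coordinates of the nonzero vectors in the span of $\{a_x:x\in X\}$. Write $A[X,G]$ for the matrix $(a_x(f))_{x\in X,f\in G}$.

The set $\piv(X)$ consists of the pivot columns of a row echelon form of $A[X,F]$. In particular, its size is the dimension of the span, and $A[X,\piv(X)]$ is invertible when $|\piv(X)|=|X|$. Also, $X\subseteq X'$ implies $\piv(X)\subseteq\piv(X')$.

\begin{lemma}\label{lem:pivot}
Let $\psi$ be a $c$-consistent chirotope of rank $r$ on $F$. Suppose that $|E|\ge r$ and that any $r$ of the vectors $a_x$ are linearly independent. Then
\begin{equation}\label{eq:pivot}
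  \chi(B)=\sgn\det A[B,\piv(B)]\cdot\psi(\piv(B))
\end{equation}
defines a $c$-consistent chirotope of rank $r$ on $E$. Here $B$ is an ordered $r$-tuple, and $\piv(B)$ is listed in the same order in both factors.
\end{lemma}

\begin{proof}
The map $\chi$ is well defined and alternating. Let $U\subseteq E$ with $r\le|U|\le r+c$. Since $|\piv(U)|\le r+c$, there are vectors $v_f\in\R^r$ realizing $\psi|\piv(U)$. Let $i(f)$ be the position of $f$ in $F$, and for $x\in U$ put
\[
  u_x=\sum_{f\in\piv(U)}\varepsilon^{i(f)}a_x(f)\,v_f .
\]
For an $r$-tuple $B$ in $U$, the Cauchy--Binet formula gives
\[
  \det(u_x)_{x\in B}=\sum_{G\subseteq\piv(U),\ |G|=r}\varepsilon^{\sum_{f\in G}i(f)}\,\det A[B,G]\,\det(v_f)_{f\in G}.
\]
The set $G=\piv(B)$ occurs in this sum and contributes a nonzero term. If $\det A[B,G]\ne0$, then the row echelon form shows that, for each $j$, the $j$th smallest element of $G$ is at least the $j$th smallest element of $\piv(B)$. So every other nonzero term has a higher power of $\varepsilon$. For small $\varepsilon>0$, the vectors $u_x$ therefore realize $\chi|U$. \qed
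\end{proof}

\subsection{Adding Elements and Dimensions}

The next two operations are well known (see~\cite{om,lw}). We check that they preserve $c$-consistency.

\begin{lemma}\label{lem:pad}
Let $\psi$ be a $c$-consistent chirotope of rank $r$ on a linearly ordered set $F$.
\begin{enumerate}
  \item[(a)] The map $\psi$ extends to a $c$-consistent chirotope of rank $r$ on any finite superset of $F$.
  \item[(b)] Add a new least element $*$ to $F$. Then
  \[
    \psi^+(x_0,\dots,x_r)=\psi(x_1,\dots,x_r)\qquad(x_0<\dots<x_r)
  \]
  defines a $c$-consistent chirotope of rank $r+1$ on $F\cup\{*\}$. We have $\psi^+/\{*\}=\psi$, and $\psi|(S\setminus\{\min S\})$ is a minor of $\psi^+|S$ whenever $|S|>r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \Cref{lem:pivot}, using the unit vectors for the elements of $F$ and generic vectors for the new elements.

For (b), let $U=\{u_0<u_1<\dots<u_t\}$ with $r\le t\le r+c$. Realize $\psi|\{u_1,\dots,u_t\}$ by vectors $v_1,\dots,v_t$, and put $v_0=0$. Expanding determinants along the first coordinate shows that the vectors $(\varepsilon^i,v_i)$ realize $\psi^+|U$ for small $\varepsilon>0$. The remaining assertions follow by contracting the least element. \qed
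\end{proof}

\subsection{Tracking Minors}

Call $(X,Y,\nu)$ a \emph{window} for the vectors $a_x$ if $X$ and $Y$ are disjoint subsets of $E$, $|\piv(X)|=|X|$, and $\nu:Y\to F$ is an injection with
\[
  \nu(y)\in\piv(X\cup\{y\})\setminus\piv(X)\qquad\text{for all }y\in Y.
\]
Through a window, one sees a minor of the original chirotope.

\begin{lemma}\label{lem:window}
Let $\psi$ be a $c$-consistent chirotope of rank $r$ on $F$, and let $a_x\in\R^F$ for $x\in E$ be arbitrary vectors, where $|E|\ge r$. There is a $c$-consistent chirotope $\chi$ of rank $r$ on $E$ with the following property. For every window $(X,Y,\nu)$ with $|X|<r\le|X|+|Y|$, the chirotopes $(\chi/X)|Y$ and $(\psi/\piv(X))|\nu(Y)$ are equivalent via $\nu$.
\end{lemma}

\begin{proof}
For each $x\in E$, append a new coordinate after all of $F$, at which $a_x$ is 1 and the other vectors are 0. Extend $\psi$ to the new coordinates by \Cref{lem:pad}(a). Old pivots remain pivots, so every old window is still a window, with the same set $\piv(X)$. The vectors are now independent, and we define $\chi$ by \eqref{eq:pivot}.

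Fix a window. For $y\in Y$, subtract from $a_y$ a combination of the vectors of $X$ to obtain a nonzero vector $a'_y$ that vanishes on $\piv(X)$. Its leading coordinate lies in $\piv(X\cup\{y\})\setminus\piv(X)$, a set with one element, so it is $\nu(y)$.

Let $Y'$ be a tuple of $r-|X|$ distinct elements of $Y$. Counting gives $\piv(X\cup Y')=\piv(X)\cup\nu(Y')$. The matrix $(a'_y(\nu(y')))_{y,y'\in Y'}$ becomes triangular when its rows and columns are both sorted by the value of $\nu$. Hence
\[
  \chi(X,Y')=\sgn\det A[X,\piv(X)]\cdot\prod_{y\in Y'}\sgn a'_y(\nu(y))\cdot\psi(\piv(X),\nu(Y')).
\]
The first factor is a global sign, and the product is a reorientation. \qed
\end{proof}

We will often need only the following case. When $a_x\ne a_y$, let $\delta(x,y)$ be the first coordinate at which these two vectors differ.

\begin{corollary}\label{cor:difference}
Let $\psi$ be a $c$-consistent chirotope of rank $r$ on $F$, and let $a_x\in\R^F$ for $x\in E$, where $|E|>r$. There is a $c$-consistent chirotope $\chi$ of rank $r+1$ on $E$ with the following property. If $z\in E$, $|Y|\ge r$, and $\delta(z,\cdot)$ is defined and injective on $Y$, then $(\chi/\{z\})|Y$ and $\psi|\delta(z,Y)$ are equivalent via $\delta(z,\cdot)$.
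\end{corollary}

\begin{proof}
Give every vector a new first coordinate $*$ with value 1, and apply \Cref{lem:window} to $\psi^+$. Then $\piv(\{z\})=\{*\}$, and $\delta(z,y)$ is the leading coordinate of $a_y-a_z$. So $(\{z\},Y,\delta(z,\cdot))$ is a window. \qed
\end{proof}

\subsection{Summary}

Fix a $c$-consistent chirotope $N$. We say that a chirotope of rank at most $m$ is \emph{$m$-forcing} if it is $c$-consistent and each of its restrictions to $m$ elements has $N$ as a minor. If $N$ is unrealizable, then an $m$-forcing chirotope has no realizable subset of size $m$.

To build forcing chirotopes, we start from a small chirotope and apply \Cref{lem:window} several times. The axioms then hold automatically. What remains is to choose the vectors so that every large subset contains a chain of windows leading back to the start.

\section{An Exponential Gap in Dimension 11}\label{sec-eleven}

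We use binary words, with juxtaposition denoting concatenation and $\emptyset$ denoting the empty word. A \emph{tree of depth $t$} in a set $S\subseteq\bits^n$ is a family of words $w_\sigma$, indexed by the binary words $\sigma$ of length at most $t$, such that
\begin{itemize}
  \item $w_\sigma b$ is a prefix of $w_{\sigma b}$ whenever $|\sigma|<t$ and $b\in\bits$; and
  \item $w_\sigma\in S$ whenever $|\sigma|=t$.
\end{itemize}
The words $w_\sigma$ with $|\sigma|=t$ are the \emph{leaves}. The following tree version of the Sauer--Shelah lemma is well known (see, e.g.,~\cite{pst}).

\begin{lemma}\label{lem:sauer}
If $S\subseteq\bits^n$ contains no tree of depth $t$, then $|S|\le\sum_{j<t}\binom nj$.
\end{lemma}

\begin{proof}
This is clear if $t=0$ or $n=0$. Otherwise, split $S$ according to the first letter and delete that letter. Neither part contains a tree of depth $t$, and at most one contains a tree of depth $t-1$. Now use induction and Pascal's rule. \qed
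\end{proof}

\begin{proposition}\label{prop:seed}
Suppose that $N$ has rank $s$ and at most $2^\ell$ elements, and let $n>\ell\ge1$. There is a $c$-consistent chirotope $\chi$ of rank $2^\ell+s$ on $\bits^n$ whose restriction to the leaves of any tree of depth $\ell+1$ has $N$ as a minor. In particular, $\chi$ is $m$-forcing for $m=1+\sum_{j\le\ell}\binom nj$.
\end{proposition}

\begin{proof}
By \Cref{lem:pad}(a), we may assume that $N$ has exactly $2^\ell$ elements. Take a symbol $*$ and a symbol $\alpha_u$ for each binary word $u$, and name the elements of $N$ by the $\alpha_u$ with $|u|=\ell$. Let $W$ be the set of binary words of length at most $n$. For $0\le t\le\ell+1$, put
\[
  F_t=\{*\}\cup\{\alpha_u:|u|<t\}\cup(\bits^t\times W).
\]
Order $F_t$ so that the symbols come first and the pairs $(u,w)$ follow by increasing length of $w$, with ties broken arbitrarily.

\smallskip\noindent\emph{The construction.}
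Let $Z=\{*\}\cup\{\alpha_u:|u|<\ell\}$, which has $2^\ell$ elements. Apply \Cref{lem:pad}(b) once for each element of $Z$ and then apply \Cref{lem:pad}(a). This gives a $c$-consistent chirotope $\psi_{\ell+1}$ of rank $2^\ell+s$ on $F_{\ell+1}$ such that $\psi_{\ell+1}/Z$ restricts to $N$.

For $t=\ell,\dots,0$, obtain $\psi_t$ on $F_t$ from $\psi_{t+1}$ by \Cref{lem:window}, using the following $0/1$ vectors in $\R^{F_{t+1}}$. Each symbol gets its own unit vector. The vector of a pair $(u,w)$ has ones exactly at $\alpha_u$ and at the pairs $(ub,v)$ such that $b\in\bits$ and $vb$ is a prefix of $w$.

Finally, obtain $\chi$ on $\bits^n$ from $\psi_0$ by \Cref{lem:window}. Here the vector of $x$ has ones exactly at $*$ and at the pairs $(\emptyset,v)$ such that $v1$ is a prefix of $x$.

\smallskip\noindent\emph{The windows.}
Let $(w_\sigma)$ be a tree of depth $\ell+1$. Put $X=\{w_{\sigma0}:|\sigma|=\ell\}$ and $Y=\{w_{\sigma1}:|\sigma|=\ell\}$. For $0\le t\le\ell$, put
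\begin{align*}
  X_t&=\{*\}\cup\{\alpha_u:|u|<t\}\cup\{(u,w_\sigma):|u|=t,\ |\sigma|<\ell-t\},\\
  Y_t&=\{(u,w_\sigma):|u|=t,\ |\sigma|=\ell-t\}.
\end{align*}
All of these sets have $2^\ell$ elements. So to identify the pivots of one of them, it suffices to exhibit $2^\ell$ distinct pivots.

The vector of a leaf has leading coordinate $*$. If two leaves have longest common prefix $v$, then the difference of their vectors has leading coordinate $(\emptyset,v)$. Hence $\piv(X)=X_0$, and the bijection $w_{\sigma1}\mapsto(\emptyset,w_\sigma)$ from $Y$ to $Y_0$ gives a window.

Now let $t<\ell$. The symbols in $X_t$ are their own pivots. For $|u|=t$, the vector of $(u,w_\emptyset)\in X_t$ has leading coordinate $\alpha_u$. The difference between the vectors of $(u,w_{\sigma b})$ and $(u,w_\sigma)$ has leading coordinate $(ub,w_\sigma)$. Hence $\piv(X_t)=X_{t+1}$, and the bijection
\[
  (u,w_{\sigma b})\mapsto(ub,w_\sigma)
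\]
from $Y_t$ to $Y_{t+1}$ gives a window. Thus each step moves one letter from the index $\sigma$ to the word $u$.

At the end, $X_\ell=Z$ and $\piv(X_\ell)=Z$, and the bijection $(u,w_\emptyset)\mapsto\alpha_u$ from $Y_\ell$ to the ground set of $N$ gives a window. By \Cref{lem:window}, the chirotopes
\[
  (\chi/X)|Y,\quad(\psi_0/X_0)|Y_0,\quad\dots,\quad(\psi_\ell/X_\ell)|Y_\ell,\quad N
\]
are all equivalent. The last assertion follows from \Cref{lem:sauer}. \qed
\end{proof}

\begin{proof}[of \Cref{thm:eleven}]
There is an unrealizable uniform oriented matroid of rank 4 on 8 elements~\cite{rs,om}. Let $N$ be its chirotope, and apply \Cref{prop:seed} with $c=2$, $s=4$, and $\ell=3$. The result has rank 12, a tree of depth 4 has 16 leaves, and $\sum_{j\le3}\binom nj=(n^3+5n+6)/6$. This proves the first statement.

By \Cref{lem:pad}(b), if $\chi$ is $m$-forcing, then $\chi^+$ is $(m+1)$-forcing. Applying this $d-11$ times, with $n=\lceil m^{1/3}\rceil$, proves the second statement. \qed
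\end{proof}

\section{Tower-Type Gaps}\label{sec-tower}

\subsection{One Exponential for Two Dimensions}

In this section, the first component of a pair is a single bit, which we call its \emph{color}. We write $w_j$ for the $j$th letter of a word $w$ and $[n]$ for $\{1,\dots,n\}$. The next lemma passes from colored positions to colored words. The element $e$ is a new marker, and $Q$ holds the markers of other stages.

\begin{lemma}\label{lem:step}
Let $n\ge3$, and let $\psi$ be a $c$-consistent chirotope of rank $r$ on the disjoint union $Q\cup\{e\}\cup(\bits\times[n])$. There is a $c$-consistent chirotope $\chi$ of rank $r+2$ on $Q\cup(\bits\times\bits^n)$ with the following property.

Let $Z=\{(b,z),(b,z')\}$ consist of two distinct elements of the same color, and let $w$ be the longest common prefix of $z$ and $z'$. Define a partial map $\lambda$ by
\begin{align*}
  \lambda(q)&=q&&\text{for }q\in Q,\\
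  \lambda(1-b,x)&=e&&\text{for }x\in\bits^n,\\
  \lambda(b,x)&=(w_j,j)&&\text{if $x$ first differs from $w$ at position }j\le|w|.
\end{align*}
If $\lambda$ is defined and injective on $Y$ and $|Y|\ge r$, then $(\chi/Z)|Y$ and $\psi|\lambda(Y)$ are equivalent via $\lambda$.
\end{lemma}

\begin{proof}
Let $W$ be the set of binary words of length less than $n$. We apply \Cref{cor:difference} twice, with $0/1$ vectors. The ground sets are large enough because $n\ge3$.

First, order the ground set of $\psi$ with $Q\cup\{e\}$ at the beginning, followed by the pairs in order of increasing position. Give each element of $Q\cup\{e\}$ its unit vector, and give $v\in W$ the vector with ones exactly at the pairs $(v_j,j)$ for $j\le|v|$. We obtain a chirotope $\varphi$ of rank $r+1$ on $Q\cup\{e\}\cup W$. Its first-difference map $\delta_1$ satisfies
\[
  \delta_1(w,q)=q\quad(q\in Q\cup\{e\}),\qquad\delta_1(w,w_1\cdots w_{j-1})=(w_j,j)\quad(j\le|w|).
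\]

Second, order the ground set of $\varphi$ with $Q$ first, then $e$, and then $W$ by increasing length. Give each $q\in Q$ its unit vector. The vector of a colored word $(b,x)$ is zero on $Q$, has entry $b$ at $e$, and has a one at $v\in W$ exactly when $v1$ is a prefix of $x$. We obtain $\chi$, of rank $r+2$. Let $\delta_2$ be its first-difference map.

The map $\mu=\delta_2((b,z),\cdot)$ fixes $Q$ and sends every element of color $1-b$ to $e$. For $x\ne z$, it sends $(b,x)$ to the longest common prefix of $x$ and $z$. Thus $\mu(b,z')=w$, while $\mu(y)\ne w$ and $\lambda(y)=\delta_1(w,\mu(y))$ for all $y\in Y$. It follows that $\mu$ is injective on $Y\cup\{(b,z')\}$ and that $\delta_1(w,\cdot)$ is injective on $\mu(Y)$. Apply \Cref{cor:difference} to $\mu$ and then contract $(b,z')$ and its image $w$. This shows that $(\chi/Z)|Y$ is equivalent to $(\varphi/\{w\})|\mu(Y)$. By \Cref{cor:difference} again, the latter is equivalent to $\psi|\lambda(Y)$. \qed
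\end{proof}

\subsection{Long Traces and Two-Colored Traces}

Let $S\subseteq\bits^n$ be nonempty. A word $w$ is \emph{branching} if both $w0$ and $w1$ are prefixes of members of $S$. There are exactly $|S|-1$ branching words. The \emph{trace} of a branching word $w$ is
\[
  L(w)=\{(w_j,j):1\le j\le|w|\text{ and }w_1\cdots w_{j-1}\text{ is branching}\}.
\]
In the notation of \Cref{lem:step}, $L(w)$ is the set of values that $\lambda$ takes on $\{b\}\times S$.

\begin{lemma}\label{lem:trace}
If $|S|\ge512$, then there is a branching word $w$ for which one of the following holds:
\begin{enumerate}
  \item[(i)] $L(w)$ has at least $|S|/5$ elements of one color.
  \item[(ii)] $L(w)$ has at least $(\log|S|)/3$ elements of one color and at least one element of the other color.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the \emph{address} of a branching word to be the sequence of colors in its trace, in order of position. Distinct branching words have distinct addresses. Indeed, if one is a prefix of the other, then the addresses have different lengths. Otherwise, their longest common prefix is branching, and the addresses differ there.

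Suppose that at least half of the addresses use at most one color. There are only $2t+1$ such sequences of length at most $t$. So one of these addresses has length at least $(|S|-3)/4\ge|S|/5$, and (i) holds.

Otherwise, more than $(|S|-1)/2$ addresses use both colors. There are fewer than $2^{t+1}$ sequences of length at most $t$, so one of these addresses has length at least $\log|S|-3$. Its more frequent color occurs at least $(\log|S|-3)/2\ge(\log|S|)/3$ times, and (ii) holds. \qed
\end{proof}

\subsection{Collecting Markers}

We now iterate \Cref{lem:step}. In case (i) of \Cref{lem:trace}, a subset keeps a constant fraction of its size although the ground set shrinks logarithmically. This cannot happen too often. In case (ii), the element of the other color turns into a marker at the next step.

\begin{proposition}\label{prop:tower}
Suppose that there is a $(g+1)$-forcing chirotope $M$ of rank $s$ on $k>g$ elements. Then, for all sufficiently large $m$, there is an $m$-forcing chirotope of rank $s+2k+2$ on at least $\twr_{k-g}(m)$ elements.
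\end{proposition}

\begin{proof}
Write $\log^{(a)}$ for the $a$-fold iterated logarithm, with $\log^{(0)}m=m$. Throughout, $m$ is large in terms of $k$. Put
\[
  n_k=\lceil\log^{(g+2)}m\rceil,\qquad n_i=2^{n_{i+1}}\quad(0\le i<k).
\]
Let $P_i=\bits\times\bits^{n_i}$ for $0\le i\le k$, and let $P_{k+1}=\bits\times[n_k]$. For $i<k$, fix a bijection between $[n_i]$ and $\bits^{n_{i+1}}$. In this way, $P_{i+1}$ is identified with $\bits\times[n_i]$ for every $i\le k$, and colors are preserved.

Let $e_1,\dots,e_k$ be the elements of $M$, let $e_0$ be a dummy element, and put $Q_i=\{e_j:0\le j<i\}$. By \Cref{lem:pad}(a), extend $M$ to a chirotope $\chi_{k+1}$ on $Q_{k+1}\cup P_{k+1}$. For $i=k,\dots,0$, obtain $\chi_i$ on $Q_i\cup P_i$ from $\chi_{i+1}$ by \Cref{lem:step}, with $Q=Q_i$, $e=e_i$, and $n=n_i$. Then $\chi_0$ is $c$-consistent and has rank $s+2k+2$. The number of its elements of color 0 is
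\[
  2^{n_0}=\twr_{k+2}(n_k)\ge\twr_{k-g}(m).
\]
We show that the restriction of $\chi_0$ to these elements is $m$-forcing.

Let $S_0$ be any set of $m$ of them. For $i=0,\dots,k$, we construct a monochromatic set $S_i\subseteq P_i$ and a set $I_i\subseteq[i]$. When $i\in I_i$, we also choose an element $y_i\in P_i$ whose color differs from that of $S_i$. Let $T_i$ consist of $S_i$, the markers $e_j$ with $j\in I_i$ and $j<i$, and the element $y_i$ if $i\in I_i$. We maintain two properties:
\begin{equation}\label{eq:invariant}
  \chi_i|T_i\text{ is a minor of }\chi_0|S_0,\qquad|S_i|\ge5^{-i}\log^{(|I_i|)}m.
\end{equation}
They hold for $i=0$ with $I_0=\emptyset$. Since $m$ is large, the second property ensures that $|S_i|$ exceeds both 512 and all ranks involved.

Suppose that $i<k$. Apply \Cref{lem:trace} to the words in $S_i$ to get a branching word $w$, and let $Z$ consist of two elements of $S_i$ whose words have longest common prefix $w$. Let $S_{i+1}\subseteq L(w)\subseteq P_{i+1}$ be the large color class provided by the lemma.
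\begin{itemize}
  \item In case (i), put $I_{i+1}=I_i$. The size bound in \eqref{eq:invariant} is preserved.
  \item In case (ii), put $I_{i+1}=I_i\cup\{i+1\}$ and choose $y_{i+1}\in L(w)$ of the other color. The size bound is preserved because
  \[
    |S_{i+1}|\ge\tfrac13\bigl(\log^{(|I_i|+1)}m-i\log5\bigr)\ge\tfrac15\log^{(|I_{i+1}|)}m.
  \]
\end{itemize}
Let $\lambda$ be the map of \Cref{lem:step} for this $Z$. Let $Y$ consist of $T_i\setminus S_i$ together with one preimage in $S_i$ of each element of $T_{i+1}\cap P_{i+1}$. The map $\lambda$ fixes the old markers, and it sends $y_i$ to $e_i$ if $i\in I_i$. So it maps $Y$ bijectively onto $T_{i+1}$. By \Cref{lem:step}, $\chi_{i+1}|T_{i+1}$ is a minor of $\chi_i|T_i$. This completes the induction.

If $|I_k|\le g$, then
\[
  5^{-k}\log^{(g)}m\le|S_k|\le2^{n_k}\le2\log^{(g+1)}m,
\]
which is false for large $m$. Hence $|I_k|\ge g+1\ge s$. Apply \Cref{lem:step} once more, with any two elements of $S_k$ as $Z$ and with $Y=T_k\setminus S_k$. It shows that $M|\{e_j:j\in I_k\}$ is a minor of $\chi_0|S_0$. Since $M$ is $(g+1)$-forcing, $N$ is a minor of $\chi_0|S_0$ as well. \qed
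\end{proof}

Our general result follows by using \Cref{prop:seed} once and \Cref{prop:tower} twice.

\begin{theorem}\label{thm:minor}
Let $c\ge2$, and let $N$ be a $c$-consistent chirotope. There is a constant $C$, depending only on $N$, with the following property. For all integers $d,h\ge1$ with $h\le d/2-\log d-C$ and all sufficiently large $m$, there is a $c$-consistent $d$-dimensional abstract order type on at least $\twr_h(m)$ elements in which every restriction to $m$ elements has $N$ as a minor.
\end{theorem}

\begin{proof}
In \Cref{prop:seed}, fix $n$ so large that $2^n-\sum_{j\le\ell}\binom nj\ge2$. Use the resulting chirotope as $M$ in \Cref{prop:tower}. We obtain a rank $s_1$, depending only on $N$, such that for every large $g$ there is a $g$-forcing chirotope of rank $s_1$ on at least $2^g$ elements. By \Cref{lem:pad}(b), there are $(g+1)$-forcing chirotopes on at least $2^g$ elements in both ranks $s_1$ and $s_1+1$.

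By increasing $C$, we may assume that $d$ is large. Choose $s\in\{s_1,s_1+1\}$ so that $k=(d-1-s)/2$ is an integer, and put $g=\lceil\log d\rceil$. Then $g<k\le2^g$, so there is a $(g+1)$-forcing chirotope of rank $s$ on exactly $k$ elements. \Cref{prop:tower} now gives an $m$-forcing chirotope of rank $s+2k+2=d+1$ on at least $\twr_{k-g}(m)$ elements, where
\[
  k-g\ge d/2-\log d-(s_1+4)/2.
\]
Reorient it to be acyclic. \qed
\end{proof}

Taking $c=2$ and any unrealizable $N$ proves the lower bound in \Cref{thm:tower}.

\subsection{Forbidding Small Obstructions}

For \Cref{thm:local}, we need an unrealizable $N$ whose small restrictions are all realizable. Bokowski and Sturmfels~\cite{bs} showed that realizability in rank 3 has infinitely many minimal obstructions. For completeness, we give a short argument for the form that we need. It uses a cancellation condition of the kind familiar from measurement theory~\cite{ss}.

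\begin{lemma}\label{lem:obstruction}
For every $c\ge2$, there is an unrealizable $c$-consistent chirotope of rank 3.
\end{lemma}

\begin{proof}
Let $H=\{x\in\R^3:x_1+x_2+x_3=0\}$. Two distinct points $x,y\in H$ form a \emph{tie} in coordinate $i$ if $x_i=y_i$. Call a finite set $T\subseteq H$ of signed points \emph{balanced} if each point is in exactly one tie in each coordinate, tied points have opposite signs, and the ties form a connected graph.

The six permutations of a point with distinct coordinates, signed by parity, form a balanced hexagon. Given a balanced set $T$ and $x\in T$, take a tiny scaled and translated copy of this hexagon that contains $x$ with the opposite sign. Form the union and delete $x$. The three partners of $x$ in $T$ are now tied to its three partners in the hexagon, so the result is balanced and has four more points. We can therefore choose a balanced $T$ with $|T|>c+3$.

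Put $v(x)=(1,\exp(x_3),\exp(-x_2))$, and let $u_1,u_2,u_3$ be the unit vectors. A direct computation shows that $\det(u_i,v(x),v(y))$ has the sign of $y_i-x_i$. After scaling $T$ by a small positive factor, any three vectors $v(x)$ with $x\in T$ are independent. For non-collinear triples of $T$, this follows from the first-order expansion of $v$. For collinear triples, no coordinate is constant along the line, so we get a generalized Vandermonde determinant with distinct exponents.

Define $N$ on $\{u_1,u_2,u_3\}\cup T$ by the signs of the determinants of these vectors. The only vanishing determinants come from ties. Resolve each of them as if the positive point had the larger coordinate.

Suppose that $N$ were realizable. After a linear transformation, the $u_i$ are the unit vectors. The other vectors then have positive entries, so after positive scaling they have the form $v(x')$ with $x'\in H$. A tie in coordinate $i$ between a positive $x$ and a negative $y$ gives $x'_i-y'_i>0$. Summing over all ties gives $0>0$, because the three coordinates of each point sum to zero. So $N$ is unrealizable.

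Now delete any one point $p\in T$. We claim that the functionals $x_i-y_i$ of the remaining ties are linearly independent on $H^{T\setminus\{p\}}$. Consider a linear dependence, and give the ties at $p$ coefficient zero. The only relation among the coordinates of $H$ is that they sum to zero, so at every point the three ties have equal coefficients. By connectivity, all coefficients are zero. This proves the claim, and so a small perturbation resolves all the remaining ties in the prescribed way. Every set of at most $c+3$ elements misses some $p\in T$, so $N$ is $c$-consistent. \qed
\end{proof}

Applying \Cref{thm:minor} to this chirotope proves \Cref{thm:local}.

\section{Related Work}\label{sec-related}

The closest earlier question that we know of is due to Pach and T\'oth~\cite{pt}. They asked how large a subfamily of $n$ disjoint convex sets in the plane can be represented by points with the same orientations, and they gave an upper bound of $O(n^{\log8/\log9})$. Zhang~\cite{zhang} limits the size of realizable restrictions of oriented matroids associated with Hadamard matrices, using bounds on sign rank. Dorfer, Hahn, Kirn, Miltzow, and Vogtenhuber~\cite{dhkmv} study a different notion of partial realization, in which all elements are kept and the number of satisfied orientations is maximized. We know of no earlier exponential lower bound on $R_d(m)$ in any fixed dimension.

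Several of our tools have close relatives. Stepping-up was adapted to geometry by Conlon, Fox, Pach, Sudakov, and Suk~\cite{cfpss} and in~\cite{emrs}, using points whose coordinates live at widely separated scales. \Cref{cor:difference} is a version of that idea in which the input need not be realizable. \Cref{lem:pivot} is in the spirit of Las Vergnas's lexicographic extensions (see~\cite{om}) and of the unions of Lawrence and Weinberg~\cite{lw}. Stepping-up constructions that force many colors in every large set were developed for hypergraphs by Dubroff, Gir\~ao, Hurley, and Yap~\cite{dghy}; in that setting, the coloring has no axioms to satisfy. What is specific to the present argument is the use of pivots to force a prescribed minor, together with the markers of \Cref{prop:tower}.

\section{Conclusion and Future Work}\label{sec-conclusion}

We showed that the number of elements needed to guarantee a realizable subset of size $m$ is, in large dimension $d$, a tower of height $\Theta(d)$. Thus no general principle keeps the abstract and geometric answers close for high-dimensional problems with forbidden subconfigurations, even if the encoding is strengthened by all axioms on $d+O(1)$ elements. This is a worst-case statement. It does not separate the abstract and geometric versions of any classical problem, and our lower bounds say nothing about dimensions below 11.

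The main question left open is the exact height, where our bounds differ by a factor of about two. \Cref{lem:step} spends two dimensions on each exponential, and we do not know whether one would suffice. It would also be interesting to find the least dimension in which realizable subsets can be confined to polylogarithmic size. By \Cref{thm:eleven}, it is at most 11. Lowering this number may be within reach of SAT solvers: by \Cref{lem:sauer}, it suffices to find a consistent rule that orients words according to the shape of the tree they span and that is unrealizable on one finite tree.

\end{document}
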